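\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\begin{document}

\title{A hedonic market whose set of traded qualities is nowhere dense.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Ekeland's hedonic model, equilibrium ties down the prices of traded
qualities and may leave the others free to move in a bid-ask range. We show
that the set of traded qualities can have empty interior in a very regular
market. The good has two characteristics, the utilities are polynomials
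satisfying the generalized Spence-Mirrlees condition, consumers are uniformly
distributed on a three-dimensional box, and producers have a continuous density
on a square. For a generic such density near the uniform one, in the sense of
Baire, the traded set is nowhere dense, and the equilibrium price is
indeterminate in every neighbourhood of every traded quality. With a single
characteristic, on the contrary, almost all trade away from the two extreme
qualities takes place in the interior of the traded set. This holds when
everyone trades, the densities lie between positive constants on boxes, and the
utilities are $C^{2}$, with one coordinate of each type acting as a linear
coefficient of quality.
\end{abstract}

\section{Introduction.}

\subsection{Main results.}

Ekeland \cite{E} proved that hedonic markets with quasi-linear utilities have
equilibria, and that these are pure when types are absolutely continuous and a
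generalized Spence-Mirrlees condition holds. His results determine prices only
on the set of traded qualities, which is itself an outcome of the market. In
his one-dimensional example this set is an interval, and the price is obtained
on it, up to a constant, by integrating a first-order condition.

One would like to improve these results by showing that, for well-behaved data,
the traded set is a region of quality space, or at least that it contains one.
We show that such an improvement is impossible for continuous densities. Our
market has the following features:

\begin{itemize}
\item Qualities and producer types are two-dimensional. Consumer types are
three-dimensional.

\item Utilities and costs are explicit polynomials. In the quality, utility is
a strictly concave quadratic and cost is linear. The generalized
Spence-Mirrlees condition holds on both sides, and the matrices of mixed second
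derivatives have full rank everywhere.

\item Consumers are uniformly distributed on a box. Producers have a continuous
density $g$ on a square, which may be as close to a constant as we wish.
\end{itemize}

In this market everyone trades, and the equilibrium allocation is unique and
pure. The distribution of traded qualities has a bounded density, so the traded
set has positive area. We prove that for a generic $g$ near the constant
density, \emph{the traded set contains no disc}. Moreover, every traded quality
is a limit of qualities whose bid price lies strictly below their ask price.
Hence there is no open set of qualities meeting the traded set on which the
price is determined, even up to a constant.

We also show that the example needs both characteristics. In a class of markets
with one characteristic and types of any dimension, described in Theorem
\ref{one}, almost all trade away from the extreme qualities takes place on
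intervals.

\subsection{The literature.}

Two bodies of work lead to this question. The first is the theory of hedonic
prices, which goes back to Rosen \cite{Ro}. Chiappori, McCann and Nesheim
\cite{CMN} identified hedonic equilibria with solutions of an optimal
transportation problem between consumers and producers, and we use their
reduction. Identification methods \cite{EHN,CGHP} start from the gradient of
the price on the traded set. Pass \cite{P1} gave conditions under which the
distribution of traded qualities is absolutely continuous, and Nenna and Pass
\cite{NP} computed it for one characteristic under a nestedness condition. Our
example shows that absolute continuity does not allow one to treat the traded
set as a domain.

The second is the regularity theory of optimal transportation. Caffarelli
\cite{Ca} proved interior continuity of optimal maps for the bilinear surplus,
a convex target, and densities between positive constants. Discontinuous maps
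with smooth data were constructed for other surpluses by Loeper \cite{Lo}, and
in unequal dimensions by Pass \cite{P2}. The closest result to ours goes in the
opposite direction. Extending \cite{FK}, De Philippis and Figalli \cite{DF}
proved that for type spaces of equal dimension, a smooth non-degenerate surplus
twisted in both variables, and \emph{continuous} densities bounded away from
zero and infinity, the optimal map is a homeomorphism outside closed null sets.
See \cite{CL} for a recent bound on the size of the singular set. If costs are
linear, as here, and the surplus is strictly convex in the producer type, their
theorem makes the supply function continuous and injective on an open set of
full measure. Almost all trade then takes place in the interior of the traded
set. We show that one more dimension of consumer types can make this interior
empty.

In unequal dimensions, market clearing is a non-local Monge-Amp\`{e}re equation
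found by McCann and Pass \cite{MP}, of which Lemma \ref{density} is a special
case. The regularity results of \cite{CMP,MP} concern situations where this
equation becomes local, whereas our construction relies on its non-locality. We
also borrow a classical device for equations with continuous right-hand side,
which is to let a Hessian vary slowly with the logarithm of the distance to a
point; see \cite{Wa} for related Monge-Amp\`{e}re counterexamples.

\subsection{Structure of the paper}

Section \ref{model} describes the market. Section \ref{results} states the
theorems, compares them with a classical example, and explains how a quality is
removed from the market. Section \ref{open} lists open problems. Proofs are in
the appendices. Appendix \ref{A} collects facts on the matching problem,
Appendix \ref{B} contains the main construction, Appendix \ref{C} inserts it
into a given equilibrium, and Appendix \ref{D} contains the remaining proofs.

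\section{The model.\label{model}}

\subsection{Standing assumptions.}

Consumer types $x=(\xi,a)$, producer types $y$ and qualities $z$ range over
\[
X=[0,2]^{2}\times[1,2],\qquad Y=[0,1]^{2},\qquad Z_{0}=[-1,10]^{2}.
\]
Utilities and costs are
\begin{align}
u(x,z)&=1+\xi\cdot z-\tfrac12(z_{1}-az_{2})^{2}-\tfrac12a^{4}z_{2}^{2},
\label{u}\\
v(y,z)&=-y\cdot z.\label{v}
\end{align}
Thus $\xi$ is a vector of marginal valuations, and $a$ fixes the curvature of
utility. The sign in (\ref{v}) is a normalization: adding $z_{1}+z_{2}$ to $u$,
$v$ and the price changes no decision, and gives marginal costs $1-y_{i}\geq0$.

Consumers are distributed according to the Lebesgue measure $\mu$ on $X$, which
has mass $4$. Producers are distributed according to $\nu=g\,dy$. By a
\emph{density} we mean a measurable function $g$ on $Y$ which lies between two
positive constants and has integral $4$. Our main results concern the set
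\[
\cG=\Big\{g\in C(Y)\ \Big|\ g>3,\ \int_{Y}g\,dy=4\Big\},
\]
with the uniform norm. It contains the constant density $4$. Being open in a
closed affine subspace of $C(Y)$, it is a Baire space.

We write $M[y]=y\cdot My$ for a symmetric matrix $M$, and $M>M'$ if $M-M'$ is
positive definite. The open disc of radius $R$ about $0$ is $B_{R}$.

\subsection{Equilibrium}

We use the definition of \cite{E}. A price system is a continuous function $p$
on $Z_{0}$. It is \emph{admissible} if
$\min_{y}v(y,z)\leq p(z)\leq\max_{x}u(x,z)$ whenever these two bounds are in
that order. Each agent trades one unit or stays out with utility $0$, so the
indirect utilities are
\[
U(x)=\max\Big\{0,\max_{z}\,[u(x,z)-p(z)]\Big\},\qquad
V(y)=\max\Big\{0,\max_{z}\,[p(z)-v(y,z)]\Big\}.
\]
An \emph{equilibrium} consists of an admissible price system and of optimal
choices, possibly randomized, under which the qualities bought and the
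qualities sold have the same distribution $\rho$.

\begin{definition}
The \emph{traded set} $T$ is the support of $\rho$.
\end{definition}

The generalized Spence-Mirrlees condition requires $D_{x}u$ and $D_{y}v$ to be
injective in $z$. It holds here, since $D_{\xi}u=z$ and $D_{y}v=-z$. By
\cite{E}, an equilibrium exists for every density, and every equilibrium is
pure.

\subsection{Bid and ask prices}

In equilibrium, the most that any consumer would pay for $z$ and the least that
any producer would accept are
\[
p^{\sharp\sharp}(z)=\max_{x}\,[u(x,z)-U(x)],\qquad
p^{\flat\flat}(z)=\min_{y}\,[v(y,z)+V(y)].
\]
These functions are continuous, and
$p^{\sharp\sharp}\leq p\leq p^{\flat\flat}$ with equalities on $T$. Any
admissible price system between them supports the same choices \cite{E}.

\begin{definition}
The \emph{spread} is $\Delta=p^{\flat\flat}-p^{\sharp\sharp}$.
\end{definition}

The following facts are of a standard kind, and are proved in Appendix \ref{A}.

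\begin{proposition}
\label{basic}For every density $g$, almost all agents trade in equilibrium. The
measure $\rho$, the set $T=T_{g}$ and the spread $\Delta=\Delta_{g}$ are the
same in all equilibria, and the price on $T$ is unique up to an additive
constant. The measure $\rho$ has a bounded density. If densities $g_{k}$
converge weakly to a density $g$, then $\Delta_{g_{k}}\to\Delta_{g}$ uniformly.
\end{proposition}

\section{The set of traded qualities\label{results}}

\subsection{Main results}

\begin{theorem}[Nowhere dense trade]
\label{main}Under the standing assumptions, there is a dense $G_{\delta}$
subset $\cG_{0}$ of $\cG$ such that, for every $g\in\cG_{0}$, each point of
$T_{g}$ is a limit of qualities with positive spread. In particular, $T_{g}$ is
a nowhere dense compact set of positive area.
\end{theorem}

So there are open gaps in the product range arbitrarily close to every product
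on the market, although there are no gaps in either population. Prices can be
moved inside these gaps:

\begin{corollary}[Indeterminacy of prices]
\label{price}Let $g\in\cG_{0}$, let $p$ be an equilibrium price, and let $O$ be
an open set meeting $T_{g}$. Then there is an equilibrium price $q\neq p$ which
agrees with $p$ on $T_{g}$ and outside $O$.
\end{corollary}

We do not claim that $\cG_{0}$ contains smooth densities. At any fixed
resolution, however, smooth densities behave in the same way:

\begin{corollary}
\label{poly}For every $\varepsilon>0$ there is a polynomial $g\in\cG$ with
$|g-4|<\varepsilon$ such that every traded quality lies within $\varepsilon$ of
a quality with positive spread.
\end{corollary}

For the last result we leave the standing assumptions, and keep the definition
of equilibrium.

\begin{theorem}[One characteristic]
\label{one}Let $Z_{0}$ be a compact interval. Let the types $(\xi,a)$ and
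$(\eta,b)$ range over compact boxes of any dimensions, with $\xi,\eta\in\R$,
and have densities between two positive constants. Let
\[
u=\xi z-H(a,z),\qquad v=C(b,z)-\eta z,
\]
with $H$ and $C$ of class $C^{2}$. In any equilibrium where almost all agents
trade, $\rho$-almost every interior point of $Z_{0}$ is an interior point of
$T$.
\end{theorem}

\subsection{Example: the case of a single curvature.}

The surplus of a pair in the market (\ref{u}), (\ref{v}) is
\begin{equation}
w(x,y)=\max_{z}\,[u(x,z)-v(y,z)]=1+\tfrac12G_{a}[\xi+y],\label{w}
\end{equation}
where
\[
G_{a}=G_{\infty}+e(a)\otimes e(a),\qquad G_{\infty}=\mathrm{diag}(1,0),\qquad
e(a)=(a^{-1},a^{-2}).
\]
The maximum is attained only at $z=G_{a}(\xi+y)$, which is interior to $Z_{0}$.
We have $\det G_{a}=a^{-4}$ and $\frac1{21}I\leq G_{a}\leq3I$.

Suppose for a moment that all consumers have the same $a$. Then
$V-\frac12G_{a}[\cdot]$ is convex, and its gradient sends $\nu$ to a uniform
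measure on a parallelogram. By \cite{Ca}, the supply function $DV$ is
continuous in the interior of $Y$. It is injective because $V$ is strictly
convex. Its image is therefore a connected open set, which carries all the
trade. Theorem \ref{main} is thus due to the differences in curvature among
consumers.

\subsection{How a gap opens}

Here is an informal account of the proof. We may think of each consumer as
choosing a producer $y$, whom she must pay $V(y)$. Fix a producer $y_{0}$ who
supplies $z_{0}$. For each curvature $a$ there is a direction $\tau(a)$ in
which $G_{a}$ is larger than all the other matrices of the family. We can
therefore bend $V$ so that the buyer of $z_{0}$ with curvature $a$ becomes
indifferent between $y_{0}$ and a rival producer in the direction $\pm\tau(a)$,
without tempting the other buyers. We do this for each $a$ in turn, at smaller
and smaller distances from $y_{0}$.

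Seen from very near $y_{0}$, each rival takes away the consumers of one
curvature whose valuations lie in a half-plane. We alternate the sign $\pm$
rapidly with $a$, so that every nearby producer loses almost exactly half of
the customers with those curvatures. A slow change in the Hessian of $V$ makes
up for this loss, and the density $g$ which clears the market hardly changes.

At the end, \emph{every} buyer of $z_{0}$ is about to leave, and a very small
rise of $V$ near $y_{0}$ sends them all away. A fixed point argument shows that
the market can be cleared again without bringing them back.

\section{Open problems.\label{open}}

Our perturbations of $g$ are uniformly small, but they are spread over a very
large number of scales, and we have no control of their H\"{o}lder norms. We do
not know whether the traded set can be nowhere dense in this market when $g$ is
H\"{o}lder continuous. By Corollary \ref{poly}, a positive result could not
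provide a disc whose radius depends only on upper and lower bounds for $g$.

We have not determined the finer topology of the generic traded set. In
particular, we do not know whether it is connected.

\appendix

\section{The demand for producers.\label{A}}

\subsection{Conjugates and demand}

For $W\in C(Y)$ set
\[
W^{w}(x)=\max_{y}\,[w(x,y)-W(y)],\qquad
W^{ww}(y)=\max_{x}\,[w(x,y)-W^{w}(x)].
\]
Then $W^{ww}\leq W$ and $(W^{ww})^{w}=W^{w}$. The functions $W^{ww}$ have a
common Lipschitz constant, and $W^{ww}-|y|^{2}/42$ is convex.

The function $W^{w}$ is Lipschitz. At an interior point where it is
differentiable, any maximizer $y$ satisfies $G_{a}(\xi+y)=D_{\xi}W^{w}(x)$. So
almost every consumer has a unique maximizer, which we call her \emph{choice}.
Let $\cD W$ be the image of $\mu$ under this choice. We use three properties.

\begin{enumerate}
\item[(D1)] If $W_{k}\to W$ uniformly, then $\cD W_{k}\to\cD W$ weakly.

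\item[(D2)] For $\varphi\in C(Y)$, the derivative of
$\int(W+t\varphi)^{w}d\mu$ at $t=0$ is $-\int\varphi\,d\cD W$.

\item[(D3)] If $W_{1}\leq W_{2}$, then $\cD W_{1}\leq\cD W_{2}$ on the set
$\{W_{1}=W_{2}\}$.
\end{enumerate}

The first two follow by dominated convergence, since maximizers converge when
the limiting maximizer is unique. For the third, a consumer who chooses a point
of $\{W_{1}=W_{2}\}$ under $W_{1}$ also chooses it under $W_{2}$.

\begin{lemma}
\label{unique}Let $g$ be a density. A solution $V\in C(Y)$ of $\cD V=g\,dy$
satisfies $V=V^{ww}$, and is unique up to a constant.
\end{lemma}

\begin{proof}
We have $V=V^{ww}$ at every chosen point, and these points are dense. Let
$V_{1},V_{2}$ be solutions, and let $y(x)$ be the choice under $V_{1}$. Then
\[
\int V_{1}^{w}d\mu+\int V_{1}\,d\nu=\int w(x,y(x))\,d\mu
\leq\int V_{2}^{w}d\mu+\int V_{2}\,d\nu.
\]
By symmetry equality holds, so $y(x)$ is also the choice under $V_{2}$. Hence
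$DV_{1}^{w}=D_{x}w(x,y(x))=DV_{2}^{w}$ almost everywhere. So
$V_{1}^{w}-V_{2}^{w}$ is constant, and so is $V_{1}-V_{2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{basic}]
In equilibrium $U(x)+V(y)\geq w(x,y)\geq1$. The consumers and the producers who
stay out have equal masses. If these were positive, we would have $U(x)=V(y)=0$
for some pair, which is impossible.

Now match buyers with sellers of the same quality. For almost every matched
pair, $U(x)+V(y)=w(x,y)$. Thus $U=V^{w}$ and $\cD V=\nu$. By Lemma
\ref{unique}, $(U,V)$ is unique up to adding opposite constants. This
determines $\Delta$, and it determines $p$ on $T$ up to a constant.

Almost every producer supplies $DV(y)$, so $\rho$ is the image of $\nu$ under
$DV$. Since $|DV(y)-DV(y')|\geq|y-y'|/21$, its density is at most
$21^{2}\sup g$. Finally, if $g_{k}\to g$ weakly, then Ascoli's theorem, (D1)
and Lemma \ref{unique} show that the functions $V_{k}$ converge uniformly to
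$V$ up to constants. Hence the spreads converge.
\end{proof}

\subsection{The density of demand}

For any function $W$, write $W_{a}=W-\frac12G_{a}[\cdot]$. Let $W$ be
differentiable at an interior point $y$ of its domain. We say that $a$
\emph{supports} $W$ at $y$ if the tangent plane of $W_{a}$ at $y$ lies below
$W_{a}$ on the whole domain. For $W\in C(Y)$, the point $y$ is a maximizer for
the consumer $(\xi,a)$ if and only if $a$ supports $W$ at $y$ and
\[
\xi=\xi(y,a):=G_{a}^{-1}DW(y)-y.
\]
Let $S_{W}(y)$ be the compact set of those $a\in[1,2]$ which support $W$ at $y$
and satisfy $\xi(y,a)\in[0,2]^{2}$.

\begin{lemma}
\label{density}Let $W\in C(Y)$. Let $E\subset\operatorname{int}Y$ be an open
set on which $W$ is $C^{2}$ or, if $W$ is convex, the set of interior points
where it is twice differentiable. On $E$, the measure $\cD W$ has the density
\begin{equation}
\int_{S_{W}(y)}\det\big(D^{2}W(y)-G_{a}\big)\,a^{4}\,da.\label{MA}
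\end{equation}
Moreover, for almost every $(y,a)$ with $y\in E$, $a\in S_{W}(y)$ and a
non-zero determinant, the point $\xi(y,a)$ lies in $(0,2)^{2}$ and $y$ is the
only maximizer for the consumer $(\xi(y,a),a)$.
\end{lemma}

\begin{proof}
The map $\Pi(y,a)=(\xi(y,a),a)$ is differentiable on $E\times[1,2]$, relative
to that set. This set is therefore a countable union of Borel sets on which
$\Pi$ is Lipschitz. The Jacobian is $a^{4}\det(D^{2}W-G_{a})$, and it is
non-negative when $a\in S_{W}(y)$. For any Borel set $A$ of such pairs, the
area formula gives
\[
\int_{A}\det(D^{2}W-G_{a})\,a^{4}\,dy\,da=\int_{X}\#\big(A\cap\Pi^{-1}(x)\big)\,dx.
\]
Almost every consumer has only one maximizer, and (\ref{MA}) follows. For the
last statement, let $A$ consist of the pairs sent into the null set of
consumers who lie on $\partial X$ or have several maximizers.
\end{proof}

\section{A profile at which all curvatures are tied.\label{B}}

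In this appendix functions are defined on $\R^{2}$. We are given a Borel set
$K\subset(1,2)$ and a symmetric matrix $M_{0}$ such that
\begin{equation}
M_{0}>G_{a}\ \text{ for all }a\in K,\qquad
\gamma:=\int_{K}\det(M_{0}-G_{a})\,a^{4}\,da>3.\label{data}
\end{equation}
For $F\in C^{2}(\R^{2})$, put
\[
m_{F}(y)=\int_{\{a\in K\,|\,a\text{ supports }F\text{ at }y\}}
\det\big(D^{2}F(y)-G_{a}\big)\,a^{4}\,da.
\]

\begin{proposition}
\label{profile}For every $\delta>0$ there are $F\in C^{2}(\R^{2})$,
$\chi\in C_{c}^{\infty}(B_{1})$, a matrix $M_{2}$ and a number $\Lambda>0$ with
the following properties.

\begin{enumerate}
\item $F=\frac12M_{0}[\cdot]$ outside $B_{1}$. Near $0$, we have
$F=\frac12M_{2}[\cdot]$ and $\chi=1$.

\item For every $a\in[1,2]$ there is a point $y^{a}\in B_{1}$ with
$F_{a}(y^{a})=0$ and $\chi(y^{a})=0$.

\item Let $R>0$. For all sufficiently small $c>0$ and $\theta\in\R^{2}$, the
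function
\[
\widehat{F}(y)=F(y)+(c+\theta\cdot y)\chi(y)
\]
satisfies $m_{\widehat{F}}\leq\gamma+\delta$ on $B_{R}$ and
$m_{\widehat{F}}\geq\gamma-\delta$ on $B_{R}\setminus B_{\Lambda c}$.
\end{enumerate}
\end{proposition}

The proof occupies the rest of this appendix.

\subsection{A path of Hessians}

Set $\tau(a)=(2a,-a^{2})$ and $n(a)=(a^{2},2a)$. For $s,a\in[1,2]$, let
$k=(s-a)^{2}/a^{2}\in[0,1]$. Then $e(a)\cdot\tau(s)=1-k$, and direct
computation gives
\begin{align}
(G_{s}-G_{a})[\tau(s)]&=k(2-k),\label{i1}\\
\det\big(G_{s}+t\,n(s)\otimes n(s)-G_{a}\big)
&=k\big(t(2-k)-s^{-4}a^{-2}\big),\label{i2}\\
\tau(a)\cdot(q-G_{a}y)&=2a(q_{1}-y_{1})-a^{2}q_{2}-a^{-1}y_{1}-a^{-2}y_{2}.
\label{i3}
\end{align}
If $(y,q)\neq0$, the function (\ref{i3}) of $a$ has at most four zeros.

Put $\pi(s,a)=\frac12$ if $a<s$, and $\pi(s,a)=1$ otherwise.

\begin{lemma}
\label{path}There is a continuous path of symmetric matrices $M(s)$,
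$0\leq s\leq2$, of class $C^{2}$ on $[0,1]$ and on $[1,2]$, such that:

\begin{enumerate}
\item $M(0)=M_{0}$, and $M(s)>G_{a}$ whenever $a\in K$ and $a\neq s$;

\item $M(s)=G_{s}+t(s)\,n(s)\otimes n(s)$ with $t(s)>1$, for $1\leq s\leq2$;

\item $\int_{K}\pi(s,a)\det(M(s)-G_{a})\,a^{4}\,da=\gamma$ for all $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\in[1,2]$, formula (\ref{i2}) turns condition 3 into a linear equation
for $t(s)$, with a positive solution. Its coefficients are $C^{2}$ in $s$,
because the integrands vanish to second order at $a=s$, where $\pi$ jumps.
Moreover,
\[
3<\gamma\leq2t(s)\int_{1}^{2}(s-a)^{2}a^{2}\,da\leq\tfrac83\,t(s).
\]
So $t(s)>1$, and then (\ref{i1}) and (\ref{i2}) give $M(s)>G_{a}$ for
$a\neq s$.

It remains to join $M_{0}$ to $M(1)$. Write $M=G_{\infty}+P^{-1}$ with $P>0$,
and let $P_{0},P_{1}$ correspond to these two matrices. We have $M>G_{a}$ if
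and only if $P[e(a)]<1$, and $\det(M-G_{a})=(1-P[e(a)])/\det P$. For $s\leq1$,
condition 3 therefore reads
\[
\psi(P):=\gamma\det P+\operatorname{tr}(PA)=\int_{K}a^{4}\,da,
\qquad\text{where }A=\int_{K}e(a)\otimes e(a)\,a^{4}\,da.
\]
If $A^{\ast}\geq0$ is the adjugate of $A$, then
$\psi(P)=\gamma\det(P+A^{\ast}/\gamma)-\gamma^{-1}\det A$. Since $\sqrt{\det}$
is concave on positive $2\times2$ matrices, the superlevel sets of $\psi$ are
convex. Hence $P_{s}=(1-s)P_{0}+sP_{1}$ satisfies
$\psi(P_{s})\geq\int_{K}a^{4}da$.

The function $\lambda\mapsto\psi(\lambda P_{s})$ starts at $0$ and has a
positive derivative. So it takes the value $\int_{K}a^{4}da$ at a unique
$\lambda(s)\in(0,1]$, which is smooth in $s$ and equals $1$ at both ends. Since
$\lambda(s)P_{s}[e(a)]<1$ for $a\in K$, we may take
$M(s)=G_{\infty}+(\lambda(s)P_{s})^{-1}$.
\end{proof}

\subsection{Alternating the sides}

Let $N$ be a large integer. Put $\omega(s)=\sin(N\pi s)$ on $[1,2]$ and
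$\omega=0$ on $[0,1]$. Let $\tau^{\ast}(a)$ be the unit vector in the direction
of $-\tau(a)$ if $\omega(a)>0$, and of $\tau(a)$ otherwise. Thus
$\omega(a)\tau_{1}^{\ast}(a)\leq0$. For $j=(y,q)\in\R^{4}\setminus\{0\}$, put
\[
\varphi_{j}(a)=\tau^{\ast}(a)\cdot(q-G_{a}y)/|j|.
\]
Call $a\in K$ \emph{expected} at $(s,j)$ if $a>s$, or if $a<s$ and
$\varphi_{j}(a)<0$.

We claim that, for $N$ large and all $(s,j)$,
\begin{equation}
\Big|\int_{\{a\text{ expected}\}}\det(M(s)-G_{a})\,a^{4}\,da-\gamma\Big|
\leq\frac{\delta}{4}.\label{balance}
\end{equation}
Indeed, let $\epsilon_{j}(a)$ be the sign of (\ref{i3}). The indicator of
$\{\varphi_{j}<0\}$ is $\frac12(1+\epsilon_{j}\operatorname{sgn}\omega)$ almost
everywhere. Each $\epsilon_{j}$ changes sign at most four times, so the
functions
\[
a\mapsto\mathbf{1}_{K}(a)\,\mathbf{1}_{\{a<s\}}\,\epsilon_{j}(a)
\det(M(s)-G_{a})\,a^{4}
\]
form a relatively compact subset of $L^{1}(1,2)$, independent of $N$. As
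$N\to\infty$, $\operatorname{sgn}\omega$ tends to $0$ weak$^{\ast}$ in
$L^{\infty}$, hence uniformly against this subset. Lemma \ref{path}(3) now
gives (\ref{balance}). We fix such an $N$.

For $\beta>0$, take a compact set $K_{\beta}\subset K$ on which $\omega$ does
not vanish, with $|K\setminus K_{\beta}|\leq\beta$. Call $a$ \emph{good} at
$(s,j)$ if
\[
a\in K_{\beta},\qquad|a-s|\geq\beta,\qquad|\varphi_{j}(a)|\geq\beta.
\]
The measure of the set of $a\in K$ which are not good tends to $0$ with
$\beta$. This is uniform in $(s,j)$, by (\ref{i3}) and compactness of the unit
sphere of $\R^{4}$.

Fix $\delta_{1}>0$ so that moving $M(s)$ by at most $\delta_{1}$ changes
$a^{4}\det(M(s)-G_{a})$ by at most $\delta/4$. Then fix $\beta$ so that, for
all such matrices, the values of $a$ which are not good contribute at most
$\delta/4$ to the integral of the absolute value of this expression. From
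(\ref{balance}) we obtain the following criterion.

\begin{enumerate}
\item[$(\ast)$] Let $\Phi\in C^{2}(\R^{2})$ and
$\|D^{2}\Phi(y)-M(s)\|\leq\delta_{1}$. If no $a$ which is good and unexpected
at $(s,j)$ supports $\Phi$ at $y$, then $m_{\Phi}(y)\leq\gamma+\delta$. If
every good and expected $a$ does, then $m_{\Phi}(y)\geq\gamma-\delta$.
\end{enumerate}

Let $\Gamma_{a}$ be the open cone of vectors $y'$ with
$|\,y'/|y'|-\tau^{\ast}(a)|<\beta/8$. Since $|q-G_{a}y|\leq4|j|$,
\begin{equation}
\varphi_{j}(a)\leq-\beta\ \Longrightarrow\
(q-G_{a}y)\cdot y'\leq-\tfrac12\beta\,|j|\,|y'|\quad\text{for all }
y'\in\Gamma_{a}.\label{cone}
\end{equation}

\subsection{The function $F$}

By compactness there is $c_{1}>0$ such that $M(s)-G_{a}\geq2c_{1}I$ whenever
$a\in K_{\beta}$ and $|a-s|\geq\beta$. Define
\[
f(s,y)=\tfrac12M(s)[y]+\alpha\,|y|^{-1}\max\{\omega(s)y_{1},0\}^{3}.
\]
As a function of $y$, it is homogeneous of degree $2$, of class $C^{2}$ away
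from $0$, and $C^{1,1}$ on $\R^{2}$. Fix $\alpha>0$ so small that its Hessian
is within $\min\{c_{1},\delta_{1}/3\}$ of $M(s)$.

For $a\in K$, the function $f(s,y)-\frac12G_{a}[y]$ is non-negative. For
$a\in K_{\beta}$, Lemma \ref{path} shows that its only zero with $|y|=1$ is
$(s,y)=(a,\tau^{\ast}(a))$. By compactness again, there is $c_{2}>0$ with
\begin{equation}
f(s,y)-\tfrac12G_{a}[y]\geq c_{2}|y|^{2}\qquad
(a\in K_{\beta},\ 0\leq s\leq2,\ y\notin\Gamma_{a}).\label{off}
\end{equation}

Take a smooth non-decreasing function $\vartheta$ on $\R$, equal to $0$ on
$(-\infty,0]$, to $1$ near $1$, and to $2$ on $[2,\infty)$. For
$\varepsilon>0$, put
\[
s(y)=\vartheta\big(\varepsilon\log(1/|y|)\big),\qquad F(y)=f(s(y),y),\qquad
R_{0}=e^{-2/\varepsilon}.
\]
Then $F$ is $C^{2}$. It equals $\frac12M_{0}[\cdot]$ outside $B_{1}$, and
$\frac12M_{2}[\cdot]$ on $B_{R_{0}}$, where $M_{2}=M(2)$. Also $F_{a}\geq0$ for
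$a\in K$.

For every $a\in[1,2]$, take a positive multiple $y^{a}$ of $\tau^{\ast}(a)$
with $s(y^{a})=a$ and $R_{0}\leq|y^{a}|<1$. Then $F_{a}(y^{a})=0$. Take
$\chi\in C_{c}^{\infty}(B_{R_{0}})$ equal to $1$ on $B_{R_{0}/2}$. Statements 1
and 2 of Proposition \ref{profile} hold, and it remains to choose
$\varepsilon$.

As $\varepsilon\to0$, the difference
\begin{equation}
y'\mapsto|y|^{-2}F(|y|y')-f(s(y),y')\label{freeze}
\end{equation}
tends to $0$ in $C^{2}$ on each compact subset of $\R^{2}\setminus\{0\}$,
uniformly in $y\neq0$. This is because the derivatives of $y'\mapsto s(|y|y')$
on such a set are $O(\varepsilon)$. In particular
$\|D^{2}F(y)-M(s(y))\|\leq2\delta_{1}/3$ for $\varepsilon$ small.

\begin{lemma}
\label{who}The following holds for $\varepsilon$ small. Let $y\neq0$, let $a$
be good at $(s(y),j)$ with $j=(y,DF(y))$, and let $\ell$ be the tangent plane
of $F_{a}$ at $y$. If $a$ is expected, then $D^{2}F_{a}(y)>0$ and $F_{a}>\ell$
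on $\R^{2}\setminus\{y\}$. If $a$ is unexpected, then $\ell(y^{a})>0$.
\end{lemma}

\begin{proof}
Write $s=s(y)$ and $\ell(y')=\ell(0)+\eta\cdot y'$, where $\eta=DF(y)-G_{a}y$.
The function $f(s,\cdot)-\frac12G_{a}[\cdot]$ is homogeneous of degree $2$ and
has Hessian at least $c_{1}I$. By Euler's identity and (\ref{freeze}),
\[
-C|y|^{2}\leq\ell(0)\leq-\tfrac14c_{1}|y|^{2},\qquad|\eta|\leq C|y|,
\]
with $C$ independent of $y$, of $a$ and of small $\varepsilon$.

Let $a$ be expected. Fix $L>\max\{2,4C/c_{1},C/c_{2}\}$, and consider three
zones.

If $|y'|\leq|y|/L$, then $\ell(y')<0\leq F_{a}(y')$.

If $|y|/L\leq|y'|\leq L|y|$, we use (\ref{freeze}) with $\varepsilon$ small.
Within distance $|y|/2$ of $y$, the Hessian of $F_{a}$ is positive definite.
Farther away, $f(s,\cdot)-\frac12G_{a}[\cdot]$ exceeds its own tangent plane at
$y$ by at least $c_{1}|y|^{2}/8$, which is more than the error. So
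$F_{a}(y')>\ell(y')$ for $y'\neq y$.

If $|y'|\geq L|y|$, then $\ell(y')<C|y'|^{2}/L$ and $s(y')\leq s$. When $a>s$,
we have $a-s(y')\geq\beta$, so $F_{a}(y')\geq c_{1}|y'|^{2}>\ell(y')$. When
$a<s$ and $y'\notin\Gamma_{a}$, we use (\ref{off}) in the same way. When $a<s$
and $y'\in\Gamma_{a}$, (\ref{cone}) gives $\ell(y')<0\leq F_{a}(y')$.

Now let $a$ be unexpected. Then $a\leq s-\beta$ and
$\eta\cdot\tau^{\ast}(a)\geq\beta|y|$. The first inequality gives
$|y^{a}|\geq|y|\exp(\beta/(\varepsilon\max\vartheta'))$. Hence
$\ell(y^{a})\geq-C|y|^{2}+\beta|y|\,|y^{a}|>0$ for $\varepsilon$ small.
\end{proof}

We fix such an $\varepsilon$.

\subsection{Raising the centre}

We prove statement 3 with $\Lambda=4/(\beta R_{0})$. For $c$ and $\theta$
small, $D^{2}\widehat{F}(y)$ is within $\delta_{1}$ of $M(s(y))$, so that
$(\ast)$ applies. Let $R_{1}<R_{0}/4$ be a small radius, independent of $c$ and
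$\theta$.

\emph{Points with $|y|\leq R_{1}$.} We use $s=2$ and $j=(y,M_{2}y+\theta)$. The
tangent plane of $\widehat{F}_{a}$ at $y$ is
\[
\ell(y')=c-\tfrac12(M_{2}-G_{a})[y]+\eta\cdot y',\qquad
\eta=M_{2}y+\theta-G_{a}y.
\]
If $j=0$, then $\ell=c>\widehat{F}_{a}(y^{a})$, and no $a$ supports
$\widehat{F}$. Assume that $j\neq0$ and that $a$ is good.

If $a$ is unexpected, then
$\ell(y^{a})\geq\beta|j|R_{0}-\|M_{2}\|\,|y|^{2}$. This is positive for $R_{1}$
small, since $|j|\geq|y|$. As $\widehat{F}_{a}(y^{a})=0$, the value $a$ does
not support $\widehat{F}$ at $y$.

Let $a$ be expected and $|y|\geq\Lambda c$. On $B_{R_{0}/2}$ the function
$\widehat{F}_{a}$ is a convex quadratic, so it lies above $\ell$. Let
$|y'|\geq R_{0}/2$. For $c,\theta$ small we have $\widehat{F}_{a}(y')\geq0$,
because $F_{a}\geq c_{1}|\cdot|^{2}$ on $B_{R_{0}}$ and $\widehat{F}=F$
elsewhere. If $y'\in\Gamma_{a}$, then (\ref{cone}) gives
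\[
\ell(y')\leq c-\tfrac14\beta R_{0}|j|\leq0.
\]
If $y'\notin\Gamma_{a}$, then (\ref{off}) gives
\[
\widehat{F}_{a}(y')\geq\tfrac12c_{2}|y'|^{2}\geq c+4|j|\,|y'|\geq\ell(y')
\]
for $R_{1}$, $c$ and $\theta$ small. So $a$ supports $\widehat{F}$ at $y$.

\emph{Points with $R_{1}\leq|y|\leq R$.} We use $s(y)$ and $j=(y,DF(y))$. The
good expected pairs $(y,a)$ form a compact set, and so do the good unexpected
ones. On the first set, Lemma \ref{who} and the quadratic growth of $F_{a}$ at
infinity give $F_{a}(y')-\ell(y')\geq c_{3}|y'-y|^{2}$ for some $c_{3}>0$. On
the second, $\ell(y^{a})$ has a positive lower bound. Since $\widehat{F}-F$
tends to $0$ in $C^{2}$ with $(c,\theta)$, the same good values of $a$ support
$\widehat{F}$ and $F$ at $y$.

In both cases $(\ast)$ gives the required bounds. This proves Proposition
\ref{profile}.

\section{Proof of Theorem \ref{main}\label{C}}

Let $g\in\cG$, and let $V$ be the indirect utility of producers in an
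equilibrium. The main step is to open a gap at a prescribed traded quality.

\begin{proposition}
\label{gap}For almost every $y_{0}\in Y$, every neighbourhood of $g$ in $\cG$
contains a density whose spread at $z_{0}=DV(y_{0})$ is positive.
\end{proposition}

\subsection{The choice of $y_{0}$}

Let $y_{0}$ be an interior point where $V$ is twice differentiable, with
Hessian $M_{0}$. Let $K$ be the set of $a\in S_{V}(y_{0})\cap(1,2)$ such that
$M_{0}>G_{a}$, $\xi(y_{0},a)\in(0,2)^{2}$, and $y_{0}$ is the only maximizer
for the consumer $(\xi(y_{0},a),a)$.

For almost every $y_{0}$, the integral (\ref{MA}) for $V$ equals $g(y_{0})>0$.
The rational function $a\mapsto\det(M_{0}-G_{a})$ then has finitely many zeros.
By Lemma \ref{density}, for almost every $y_{0}$ the set
$S_{V}(y_{0})\setminus K$ is null, and (\ref{data}) holds with
$\gamma=g(y_{0})$.

Fix such a point, and fix $\delta>0$ with $5\delta<\min g-3$. Take
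$F,\chi,M_{2},\Lambda$ from Proposition \ref{profile}. We always assume that
$\|\widehat{F}-F\|_{C^{2}}\leq1$.

For $r>0$ and $W\in C(Y)$, define the magnified function
\[
\widetilde{W}(y)=r^{-2}\big[W(y_{0}+ry)-V(y_{0})-r\,z_{0}\cdot y\big],\qquad
y\in(Y-y_{0})/r.
\]
This operation preserves Hessians and the relation of support. As $r\to0$,
$\widetilde{V}$ tends to $\frac12M_{0}[\cdot]$ locally uniformly.

\subsection{Two barriers}

Take a compact set $K'\subset K$ and a relatively open set
$K''\supset S_{V}(y_{0})$ in $[1,2]$, so close in measure that
\[
\int_{K''\setminus K'}|\det(M-G_{a})|\,a^{4}\,da\leq\delta\qquad
\text{whenever }\|M\|\leq\sup\|D^{2}F\|+2.
\]
By the definition of $K$, Taylor's formula at $y_{0}$ and compactness, there is
$\kappa>0$ such that
\begin{equation}
M_{0}-G_{a}\geq2\kappa I,\qquad\widetilde{V}_{a}(y)\geq\kappa|y|^{2}
\label{growth}
\end{equation}
for all $a\in K'$, all $r$, and all $y$ in the domain of $\widetilde{V}$.

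Let $\zeta:\R^{2}\to[0,1]$ be smooth, equal to $0$ on $B_{1}$ and to $1$
outside $B_{2}$. Put
\[
\Phi^{\pm}(y)=\widehat{F}(y)\pm2\sigma L^{2}\zeta(y/L).
\]
We fix $\sigma>0$ so small that $\|2\sigma D^{2}\zeta\|\leq\min\{\kappa,1\}$,
and that replacing $D^{2}\widehat{F}$ by $D^{2}\Phi^{\pm}$ changes
$a^{4}\det(D^{2}\widehat{F}-G_{a})$ by at most $\delta$. These conditions do
not involve $L$.

Let $C_{0}$ bound $|\widehat{F}-\frac12M_{0}[\cdot]|$. We choose three radii,
none of which depends on $c$, $\theta$ or $r$. Throughout, $a\in K'$.

\begin{itemize}
\item Take $L_{0}>1$ with $\kappa(L_{0}-1)^{2}/2\geq C_{0}$. Each of
$\widehat{F}_{a}$ and $\Phi_{a}^{-}$ differs from a function with Hessian at
least $\kappa I$ only on $B_{1}$, and there by at most $C_{0}$. So $a$ supports
both $\widehat{F}$ and $\Phi^{-}$ at every $y$ with $|y|\geq L_{0}$.

\item Take $L>L_{0}$ so large that $C_{0}\leq\sigma L^{2}/4$, and that the
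tangent planes of $\widehat{F}_{a}$ at points of $B_{L_{0}}$ lie below
$\kappa|\cdot|^{2}/2$ outside $B_{L}$. Both $\widehat{F}_{a}$ and
$\Phi_{a}^{-}$ are at least $\kappa|\cdot|^{2}/2$ there. So for these two
functions, support at a point of $B_{L_{0}}$ need only be tested on $B_{L}$,
where they coincide.

\item Take $L'>3L$ so large that the tangent planes of $\Phi_{a}^{-}$ at points
of $B_{2L}$ lie below $\kappa|\cdot|^{2}-\sigma L^{2}$ outside $B_{L'}$.
\end{itemize}

Next put
\[
h=2\Lambda c\sqrt{\max g/\delta},\qquad
\Theta=\{\theta\in\R^{2}\ |\ |\theta|\leq\|M_{2}\|h\}.
\]
Fix $c>0$ so small that Proposition \ref{profile}(3) holds with $R=3L$ for all
$\theta\in\Theta$, and that
\begin{equation}
\|M_{2}\|h^{2}<c,\qquad3h<1,\qquad
\widehat{F}(y)=c+\theta\cdot y+\tfrac12M_{2}[y]\ \text{ on }B_{3h}.
\label{centre}
\end{equation}
Finally, let $r$ be so small that
$|\widetilde{V}-\frac12M_{0}[\cdot]|\leq\sigma L^{2}/4$ on $B_{L'}$. For
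$\theta\in\Theta$, define $W^{\pm}=W_{\theta}^{\pm}\in C(Y)$ by
\[
\widetilde{W}^{+}=\min\{\Phi^{+},\widetilde{V}+\sigma L^{2}\},\qquad
\widetilde{W}^{-}=\max\{\Phi^{-},\widetilde{V}-\sigma L^{2}\}\qquad
\text{on }B_{3L},
\]
and by $\widetilde{W}^{\pm}=\widetilde{V}\pm\sigma L^{2}$ outside $B_{2L}$.
Since $|\widehat{F}-\widetilde{V}|\leq\sigma L^{2}/2$ on $B_{L'}$, the two
definitions agree where they overlap, and
\[
W^{-}\leq W^{+},\qquad\widetilde{W}^{\pm}=\widehat{F}\ \text{ on }B_{L},\qquad
\widetilde{W}^{-}\geq\Phi^{-}\ \text{ on }B_{L'}.
\]

\begin{lemma}
\label{barrier}For $r$ small and all $\theta\in\Theta$,
\[
\cD W^{+}\leq(g+4\delta)\,dy\ \text{ on }Y,\qquad
\cD W^{-}\geq(g-4\delta)\,dy\ \text{ outside }y_{0}+rB_{\Lambda c}.
\]
\end{lemma}

\begin{proof}
On the set where $\widetilde{W}^{\pm}=\widetilde{V}\pm\sigma L^{2}$, this
follows from (D3) and $\cD V=g\,dy$. The remaining set is, after magnification,
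an open subset of $B_{2L}$ on which $\widetilde{W}^{\pm}=\Phi^{\pm}$. Lemma
\ref{density} applies there. Let $y$ be one of its points.

As $r\to0$, we have $W^{+}\to V$ and $DW^{+}(y_{0}+ry)\to z_{0}$, uniformly in
$y$ and $\theta$. By compactness, $S_{W^{+}}(y_{0}+ry)\subset K''$ for $r$
small. If $a\in K'$ supports $\widetilde{W}^{+}$ at $y$, then it supports
$\widehat{F}$ at $y$, by the choice of $L_{0}$ and $L$. So the density
(\ref{MA}) of $\cD W^{+}$ is at most
$m_{\widehat{F}}(y)+2\delta\leq\gamma+3\delta$.

For $W^{-}$, let $a\in K'$ support $\widehat{F}$ at $y$. Then it supports
$\Phi^{-}$ at $y$, so its tangent plane lies below $\widetilde{W}_{a}^{-}$ on
$B_{L'}$. The same is true outside $B_{L'}$, by (\ref{growth}) and the choice
of $L'$. For $r$ small, the corresponding $\xi$ is close to $\xi(y_{0},a)$, and
so lies in $[0,2]^{2}$. Hence the density of $\cD W^{-}$ is at least
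$m_{\widehat{F}}(y)-2\delta$, which is at least $\gamma-3\delta$ if
$|y|\geq\Lambda c$.

Since $|g-\gamma|\leq\delta$ on $y_{0}+rB_{2L}$ for $r$ small, the result
follows.
\end{proof}

We fix such an $r$.

\subsection{Clearing the market}

For $\theta\in\Theta$, let $\mathcal{S}(\theta)$ be the set of minimizers of
the convex functional
\[
J(W)=\int_{X}W^{w}\,d\mu+\int_{Y}(g-5\delta)\,W\,dy
\]
among the functions $W\in C(Y)$ with $W\leq W_{\theta}^{+}$.

Replacing $W$ by $W^{ww}$ strictly lowers $J$ unless $W=W^{ww}$. So we need
only consider the functions $W^{ww}$, which are convex and have a common
Lipschitz constant. For constants $t$ we have $J(W-t)=J(W)+5\delta t$. By
Ascoli's theorem, the sets $\mathcal{S}(\theta)$ are therefore non-empty and
lie in one compact subset of $C(Y)$. They are convex. The obstacle
$W_{\theta}^{+}$ is continuous in $\theta$ for the uniform norm, and
subtracting constants shows that the minimum of $J$ is continuous in $\theta$.
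Hence $\mathcal{S}$ has a closed graph.

\begin{lemma}
\label{solution}Let $W\in\mathcal{S}(\theta)$. Then $\cD W=g'\,dy$ with
$|g'-g|\leq5\delta$. Moreover $\widetilde{W}(0)>0$, and every subgradient $q$
of $\widetilde{W}$ at $0$ satisfies $\theta-q\in\Theta$.
\end{lemma}

\begin{proof}
Downward variations and (D2) give $\cD W\geq(g-5\delta)\,dy$. Equality holds on
the relatively open set $\{W<W^{+}\}$, where variations of both signs are
allowed. On $\{W=W^{+}\}$, (D3) and Lemma \ref{barrier} give
$\cD W\leq(g+4\delta)\,dy$. This proves the first statement.

Let $E=\{W<W^{-}\}$, which is contained in $\{W<W^{+}\}$. A consumer whose
choice under $W^{-}$ lies in $E$ also makes her choice in $E$ under $W$, since
the points of $E$ have become cheaper and the others have not. Hence
\[
\int_{E}(g-5\delta)\,dy=\cD W(E)\geq\cD W^{-}(E)
\geq\int_{E}(g-4\delta)\,dy-|B_{r\Lambda c}|\max g.
\]
So $|E|\leq|B_{r\Lambda c}|\max g/\delta=|B_{rh/2}|$.

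After magnification, it follows that each $y$ with $|y|\leq h$ is within $h$ of
a point $y'$ where $\widetilde{W}(y')=\widehat{F}(y')$. The function
$\widetilde{W}$ is convex and lies below $\widehat{F}$ on $B_{L}$. So the
tangent plane of $\widehat{F}$ at $y'$ lies below $\widetilde{W}$. By
(\ref{centre}),
\[
\widehat{F}(y)-\tfrac12\|M_{2}\|h^{2}\leq\widetilde{W}(y)\leq\widehat{F}(y)
\qquad(|y|\leq h).
\]
In particular $\widetilde{W}(0)>c/2$. If $q$ is a subgradient at $0$ and
$|y|=h$, then $\widetilde{W}(0)+q\cdot y\leq\widehat{F}(y)$, which gives
$(q-\theta)\cdot y\leq\|M_{2}\|h^{2}$. Thus $|q-\theta|\leq\|M_{2}\|h$.
\end{proof}

\subsection{Opening the gap}

Consider the correspondence
\[
\theta\mapsto\{\theta-q\ |\ W\in\mathcal{S}(\theta),\
q\in\partial\widetilde{W}(0)\}.
\]
By Lemma \ref{solution} it sends the disc $\Theta$ into itself. It has
non-empty values and a closed graph. Its values are convex, because a convex
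combination of subgradients of two minimizers is a subgradient of the same
combination of these minimizers. By Kakutani's theorem it has a fixed point. So
there are $\theta$ and $W\in\mathcal{S}(\theta)$ with
$0\in\partial\widetilde{W}(0)$, that is, $z_{0}\in\partial W(y_{0})$.

Let $\cD W=g'\,dy$. By Lemma \ref{unique}, we may compute $\Delta_{g'}$ from
the indirect utilities $W^{w}$ and $W$. The ask price of $z_{0}$ is then
$W(y_{0})-y_{0}\cdot z_{0}$. Suppose that $\Delta_{g'}(z_{0})=0$. Some consumer
$x=(\xi,a)$ must bid this price, so that
\[
W^{w}(x)+W(y_{0})=u(x,z_{0})+y_{0}\cdot z_{0}\leq w(x,y_{0})
\leq W^{w}(x)+W(y_{0}).
\]
Equality holds throughout, and $z_{0}=G_{a}(\xi+y_{0})$. The function
$w(x,\cdot)-W^{w}(x)$ is therefore the quadratic with value $W(y_{0})$,
gradient $z_{0}$ and Hessian $G_{a}$ at $y_{0}$. It lies below $W$. At the
point $y^{a}$ of Proposition \ref{profile}(2), this gives
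\[
\widetilde{W}(0)+\tfrac12G_{a}[y^{a}]\leq\widetilde{W}(y^{a})
\leq\widehat{F}(y^{a})=\tfrac12G_{a}[y^{a}],
\]
which contradicts $\widetilde{W}(0)>0$. Hence $\Delta_{g'}(z_{0})>0$.

The density $g'$ need not be continuous. Extend $g'-g$ periodically and mollify
it. This gives continuous functions $d_{k}$ with integral $0$ over $Y$, with
$|d_{k}|\leq5\delta$, and with $d_{k}\to g'-g$ in $L^{1}(Y)$. The densities
$g+d_{k}$ belong to $\cG$. By Proposition \ref{basic}, their spread at $z_{0}$
is positive for $k$ large. Since $\delta$ is arbitrarily small, Proposition
\ref{gap} is proved.

\subsection{Concluding the proof.}

For an open disc $O$, let $\mathcal{U}_{O}\subset\cG$ be the union of the two
sets
\[
\{g\ |\ \Delta_{g}>0\text{ somewhere in }O\cap Z_{0}\},\qquad
\operatorname{int}\{g\ |\ T_{g}\cap O=\varnothing\}.
\]
It is open, by Proposition \ref{basic}. To see that it is dense, take a density
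outside the second set. It is a limit of densities $g\in\cG$ with
$T_{g}\cap O\neq\varnothing$. For each of these $\rho(O)>0$, so that
$DV(y_{0})\in O$ for a set of $y_{0}$ of positive measure. By Proposition
\ref{gap}, each of them is a limit of points of the first set.

Let $\cG_{0}$ be the intersection of the sets $\mathcal{U}_{O}$ over all discs
with rational centre and radius. By Baire's theorem it is a dense $G_{\delta}$.
If $g\in\cG_{0}$, every such disc which meets $T_{g}$ contains a quality with
positive spread. The spread vanishes on the closed set $T_{g}$, so this set is
nowhere dense. It has positive area because $\rho$ has a density.

\section{Remaining proofs\label{D}}

\subsection{Proof of Corollary \ref{price}}

Almost every matched pair trades $z=G_{a}(\xi+y)$, for which
$z_{1}\geq\xi_{1}+y_{1}$. Hence $\partial U/\partial\xi_{1}\geq\xi_{1}$ and
$\partial V/\partial y_{1}\geq y_{1}$ almost everywhere. As $U,V\geq0$, we get
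$U>0$ where $\xi_{1}=2$, and $V>0$ where $y_{1}=1$.

Take $z\in T\cap O$ with $z_{1}>0$. Every maximizer of $u(\cdot,z)$ has
$\xi_{1}=2$, and every minimizer of $v(\cdot,z)$ has $y_{1}=1$. Since bid and
ask agree at $z$, we obtain
\[
\min_{y}v(y,\cdot)<p^{\sharp\sharp}\leq p^{\flat\flat}<\max_{x}u(x,\cdot)
\]
at $z$, and hence on an open neighbourhood $O'\subset O$ of $z$. By Theorem
\ref{main}, $O'$ contains a point $z'$ with positive spread. One of
$p^{\sharp\sharp}$ and $p^{\flat\flat}$, say $\bar{p}$, differs from $p$ at
$z'$. Take $q=p+\varphi\,(\bar{p}-p)$, where $0\leq\varphi\leq1$ is continuous,
supported in $O'$, and positive at $z'$. Then $q$ is admissible and lies
between bid and ask, so it has the required properties.

\subsection{Proof of Corollary \ref{poly}}

Cover $Z_{0}$ by finitely many open discs $O$ of diameter $\varepsilon$. The
intersection of the corresponding sets $\mathcal{U}_{O}$ is open and dense in
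$\cG$. By the Weierstrass theorem, it contains a polynomial within
$\varepsilon$ of the constant $4$.

\subsection{Proof of Theorem \ref{one}}

The bid price is semiconvex and the ask price is semiconcave. Ilmanen's lemma
\cite{Be} states that, on an open set, a locally $C^{1,1}$ function can be
inserted between a semiconvex function and a larger semiconcave one. Using a
cutoff, we may thus assume that $p$ is $C^{1,1}$ on any given open interval
whose closure is interior to $Z_{0}$. The equilibrium choices remain optimal.
We work on such an interval.

Put $\alpha(a,z)=-H_{zz}(a,z)$ and $\beta(b,z)=C_{zz}(b,z)$. Let $S(z)$ be the
compact set of those $a$ for which $z$ maximizes $u-p$ for some type $(\xi,a)$.
Define $S'(z)$ in the same way for producers. Apply the area formula to
$(z,a)\mapsto(p'(z)+H_{z}(a,z),a)$, and to its analogue for producers, as in
Lemma \ref{density}. It shows that $\rho$ has a density which is comparable,
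with fixed constants, to each of
\begin{equation}
\int_{S(z)}\big(p''(z)-\alpha(a,z)\big)\,da,\qquad
\int_{S'(z)}\big(\beta(b,z)-p''(z)\big)\,db.\label{two}
\end{equation}
Both integrands are non-negative. It also shows that, for almost every $z_{0}$,
almost every $a\in S(z_{0})$ with $\alpha(a,z_{0})<p''(z_{0})$ is
\emph{strict}: its $\xi$ is interior, and $z_{0}$ is its only maximizer. The
same holds for producers. Fix such a point $z_{0}$ at which both integrals
(\ref{two}) are positive. These points carry $\rho$ on our interval.

Let $\alpha^{\ast}$ be the essential infimum of $\alpha(\cdot,z_{0})$ on
$S(z_{0})$, and $\beta^{\ast}$ the essential supremum of $\beta(\cdot,z_{0})$
on $S'(z_{0})$. Then $\alpha^{\ast}<p''(z_{0})<\beta^{\ast}$. For small
$\lambda>0$, let $\alpha_{\lambda}$ be the least $t$ such that
$\{a\in S(z_{0})\ |\ \alpha(a,z_{0})\leq t\}$ has measure at least $\lambda$.
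As $\lambda\to0$, we have $\alpha_{\lambda}\to\alpha^{\ast}$ and
\[
\int_{S(z_{0})}\big(\alpha_{\lambda}-\alpha(a,z_{0})\big)_{+}\,da
\leq\lambda(\alpha_{\lambda}-\alpha^{\ast})=o(\lambda).
\]
Define $\beta_{\lambda}$ symmetrically. Given $\epsilon>0$, we can therefore
fix $\lambda$ and numbers
\[
\alpha_{\lambda}<\alpha_{1}<\alpha_{2}<p''(z_{0})<\beta_{2}<\beta_{1}
<\beta_{\lambda},\qquad
\beta_{2}-\alpha_{2}\geq\tfrac12(\beta^{\ast}-\alpha^{\ast}),
\]
such that
\begin{equation}
\int_{S(z)}(\alpha_{2}-\alpha)_{+}\,da<\epsilon\lambda,\qquad
\int_{S'(z)}(\beta-\beta_{2})_{+}\,db<\epsilon\lambda\label{few}
\end{equation}
at $z=z_{0}$. Since $S$ and $S'$ have closed graphs, (\ref{few}) also holds
near $z_{0}$.

Take a compact set $A$ of strict values of $a$, of measure at least
$\lambda/2$, on which $\alpha(\cdot,z_{0})\leq\alpha_{\lambda}$. Take $A'$
similarly for producers. Let $Q$ be a compact interval centred at $z_{0}$, so
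short that $\alpha<\alpha_{1}$ on $A\times Q$, that $\beta>\beta_{1}$ on
$A'\times Q$, and that
\[
\tfrac12\alpha_{2}(z-z_{0})^{2}\leq p(z)-p(z_{0})-p'(z_{0})(z-z_{0})
\leq\tfrac12\beta_{2}(z-z_{0})^{2}\quad\text{on }Q.
\]
On $Q$, let $p_{-}$ be the largest function below $p$ such that
$p_{-}-\alpha_{1}z^{2}/2$ is convex. Let $p_{+}$ be the smallest function above
$p$ such that $p_{+}-\beta_{1}z^{2}/2$ is concave. Both are $C^{1,1}$ inside
$Q$. We have $p_{-}''=\alpha_{1}$ where $p_{-}<p$, and $p_{-}''=p''$ almost
everywhere else, and similarly for $p_{+}$ with $\beta_{1}$. By the last
display, both have the same second-order expansion as $p$ at $z_{0}$.

Let $z$ be close to $z_{0}$, with $p_{-}(z)=p(z)$. Then $A\subset S(z)$.
Indeed, for $a\in A$, consider the consumer whose first-order condition holds
at $z$. Her $\xi$ is in the allowed range and she does no better outside $Q$,
by strictness. She does no better in $Q$, because $\alpha<\alpha_{1}$ there. So
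the first integral in (\ref{two}) is at least
$\frac12\lambda(p''(z)-\alpha_{1})$. If $p''(z)\geq\beta_{2}$, it is at least
$\lambda(\beta^{\ast}-\alpha^{\ast})/4$, while the second integral is less than
$\epsilon\lambda$ by (\ref{few}). For $\epsilon$ small, this contradicts their
comparability.

Hence, near $z_{0}$, we have $p''<\beta_{2}$ almost everywhere on
$\{p_{-}=p\}$. By symmetry, $p''>\alpha_{2}$ almost everywhere on
$\{p_{+}=p\}$. The function $d=p_{+}-p_{-}\geq0$ therefore satisfies
\[
d''\geq\min\{\beta_{1}-\beta_{2},\ \alpha_{2}-\alpha_{1}\}>0
\]
almost everywhere on $\{d>0\}$, while $d''=0$ almost everywhere on $\{d=0\}$.
So $d$ is convex near $z_{0}$, and $d(z_{0})=0$. If it were positive at points
tending to $z_{0}$, it would grow quadratically on one side. This is
impossible, since $d=o(|z-z_{0}|^{2})$.

Thus $p_{-}=p=p_{+}$ near $z_{0}$. There, the two integrals (\ref{two}) add up
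to at least $\frac12\lambda(\beta_{1}-\alpha_{1})$ almost everywhere. The
density of $\rho$ has a positive lower bound near $z_{0}$, and so $z_{0}$ is
interior to $T$.

\end{document}
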